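# Representation Learning in Low Rank MDPs Is Complete for Statistical Zero Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

General algorithms for low rank Markov decision processes (MDPs) are efficient only relative to optimization oracles, which leaves open how hard the underlying problem is. We answer this question for dynamics that a small circuit can simulate. When the circuit is given, computing a low rank factorization is equivalent to solving the problems in SZK, the class of problems with statistical zero knowledge proofs. The features are computed from second derivatives of Shannon entropy. It follows that planning in low rank MDPs, at any polynomial horizon, is not NP-hard unless the polynomial hierarchy collapses. Planning is nevertheless cryptographically hard at rank two, and it becomes PSPACE-complete if low rank is relaxed to coverability. When the circuit is unknown, learning the factorization from episodes is equivalent to supervised prediction.

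## 1 Introduction

Reinforcement learning (RL) in a large state space is tractable when the agent has features in which the dynamics are linear (Jin et al., 2020). Agarwal et al. (2020) posed the discovery of such features as a non-linear matrix decomposition problem. Their algorithm, FLAMBE, solves it with polynomially many samples and calls to a maximum likelihood oracle. The sample complexity of policy optimization with that oracle is now known up to logarithmic factors (Huang and Cheng, 2026).

The computational picture is less clear. An oracle that returns the best pair of embeddings in a class already performs the decomposition, and it may be much stronger than necessary. This leaves two questions.

First, how hard is the decomposition itself? Suppose that we hold the code of a simulator and are promised that its transition matrix has low rank. No statistical uncertainty remains, but the matrix has exponentially many rows and columns, and the relevant rows may be hard to reach. Without the promise, planning is PSPACE-complete.

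Second, what does it cost not to know the simulator? The agent must then solve supervised learning problems, and we would like to know whether exploration demands more.

**Our contributions.** We answer both questions, without assuming that the true embeddings have small circuits.

1. **Representation learning.** Given a simulator, the decomposition problem is equivalent to SZK. Allowing features of any polynomial dimension does not make it easier, up to non-uniform reductions.
2. **Planning.** Low rank brings planning down from PSPACE to $\mathrm{BPP}^{\mathrm{SZK}}$, while coverability gives no computational benefit. Under the decisional Diffie–Hellman (DDH) assumption, there are rank two MDPs with efficient simulators in which no small circuit is a good policy or a good feature map.
3. **Learning from episodes.** For unknown simulators, the system identification problem of Agarwal et al. is equivalent to Bayes optimal binary prediction from i.i.d. data.

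| Structure | Access | Task | Complexity |
|---|---|---|---|
| none | simulator | optimal value | PSPACE-complete (Papadimitriou, 1985; Shamir, 1992) |
| coverability | simulator | optimal value | PSPACE-complete (Proposition 1) |
| low rank | simulator | value and policy | reduces to SZK (Theorem 1), DDH-hard (Proposition 2) |
| low rank | simulator | features | equivalent to SZK (Theorems 1 and 2) |
| low rank | episodes | factorization | equivalent to prediction (Theorem 3) |
| low rank | episodes and features | policy | polynomial time (Jin et al., 2020) |

*Table 1: Computational complexity when the horizon, number of actions, structural parameter and inverse accuracy are polynomially bounded.*

## 2 Succinct low rank MDPs

We consider episodic MDPs with horizon $H$, a fixed initial state $x_0$, $K$ actions and transition operators $T_0,\dots,T_{H-1}$. The states at each step are bit strings of a common length. A *row* of $T_h$ is a distribution $T_h(\cdot\mid x,a)$, where $x$ is reachable at step $h$. For a measure $P$ we write $P(V)=\sum_xP(x)V(x)$, and we set $T_hV(x,a)=\sum_{x'}T_h(x'\mid x,a)V(x')$.

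**Definition 1.** A *simulator of size $n$* consists of Boolean circuits, of total size at most $n$, that map $(x,a)$ and uniform random bits to a sample from $T_h(\cdot\mid x,a)$. The MDP is *$(d,\zeta)$-low rank* if, for each $h$, all rows of $T_h$ lie within $\ell_1$ distance $\zeta$ of one subspace of dimension at most $d$.

The case $\zeta=0$ is the usual low rank MDP. Rewards, when present, are given by circuits $r_h(x,a)\in[0,1]$, which count towards $n$. We write $J(\pi)$ for the expected total reward and $V^\star=\max_\pi J(\pi)$. Numerical outputs of circuits are fixed point binary numbers.

**Learning goal.** We use the two criteria of Agarwal et al. (2020). *System identification* asks for $d$-dimensional embeddings with

$$
\forall h,\pi:\quad \mathbb E_\pi\big\|\langle\hat\phi_h(x_h,a_h),\hat\mu_h(\cdot)\rangle-T_h(\cdot\mid x_h,a_h)\big\|_1\le\varepsilon. \tag{1}
$$

We allow the inner product to be a signed measure. *Representation learning* asks only for features with

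$$
\forall h,\ \forall V\text{ with range }[0,1],\ \exists\theta:\quad \max_\pi\mathbb E_\pi\big|\langle\hat\phi_h(x_h,a_h),\theta\rangle-T_hV(x_h,a_h)\big|\le\varepsilon. \tag{2}
$$

Taking $\theta=\hat\mu_h(V)$ shows that (1) implies (2). For a given simulator, we prove the upper bound for (1) and the lower bounds for (2).

An algorithm is *efficient* if it runs in time polynomial in $(n,d,H,K,1/\varepsilon,1/\delta)$ and succeeds with probability $1-\delta$. When its input is a simulator, it must succeed whenever $\zeta$ is below some fixed inverse polynomial in these parameters.

**Statistical zero knowledge.** Complexity classes are classes of promise problems, and an oracle may answer arbitrarily outside its promise. We need three published facts.

**Fact 1** (Goldreich and Vadhan, 1999). *Deciding which of two sampling circuits has the larger Shannon entropy, given that the entropies differ by at least one bit, is SZK-complete.*

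Comparing $k$ independent copies of a circuit with uniform distributions therefore estimates its entropy within $O(1/k)$. This is a deterministic procedure with an SZK oracle.

**Fact 2** (Okamoto, 2000; Sahai and Vadhan, 2003). *SZK is closed under complement. For each problem in SZK, an instance of length $\ell$ can be mapped in polynomial time to samplers $(P_0,P_1)$ whose total variation distance is at least $1-2^{-\ell}$ on YES instances and at most $2^{-\ell}$ on NO instances.*

**Fact 3** (Mahmoody and Xiao, 2010). $\mathrm{BPP}^{\mathrm{SZK}}\subseteq\mathrm{AM}\cap\mathrm{coAM}$.

## 3 Related work

Model-based algorithms for low rank MDPs rely on likelihood oracles that return a factorization (Agarwal et al., 2020; Uehara et al., 2022; Huang and Cheng, 2026). Model-free algorithms use min-max oracles over a feature class (Mhammedi et al., 2023). Golowich et al. (2024a) remove the oracles for sparse linear MDPs.

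**Computational lower bounds.** The closest work studies which oracles are necessary. Golowich et al. (2024b) construct a class of block MDPs in which exploration is cryptographically harder than regression onto the decoder class. Rohatgi and Foster (2025), building on Misra et al. (2020), identify two-context regression as a minimal oracle for block MDPs. They also give evidence that one-context regression is insufficient for low rank MDPs, even with resets. These results concern an environment that is hidden from the agent. Our Theorem 2 and Proposition 2 apply when its code is public. Our Theorem 3 is consistent with the earlier separations, since its predictor is not tied to one decoder class.

Kane et al. (2022) prove NP-hardness of RL with linear optimal value functions. Theorem 1 rules out an analogous result for planning in low rank MDPs, unless the polynomial hierarchy collapses. Feng and Zhong (2024) show that optimal policies can be harder to represent than dynamics in general MDPs. Proposition 2 exhibits such a gap at rank two.

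**Information loss and SZK.** Drucker (2015) and Bogdanov and Lee (2013) showed that instance compression and homomorphic evaluation lead to SZK upper bounds. Theorem 1 has the same flavor, with a long controlled sequence of lossy maps. Berman et al. (2019) proved that triangular discrimination is SZK-complete by relating it to entropies of mixtures. Our Lemma 1 is a version of that idea for many distributions.

## 4 Computational expressiveness of low rank MDPs

We first give two lower bounds that frame the main results. Their proofs are in Appendix A.

**Coverability.** The state coverability of an MDP is $\max_h\sum_x\max_\pi\Pr_\pi[x_h=x]$. It is at most $d$ in a rank $d$ MDP, and it can replace the rank in many statistical guarantees (Xie et al., 2023). It cannot do so computationally.

**Proposition 1.** *Given a simulator and rewards, distinguishing $V^\star=1$ from $V^\star\le1/3$ is PSPACE-complete when the horizon, the number of actions and the coverability are polynomially bounded.*

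**Rank two.** FLAMBE plans with both a sampler and features. The next result shows that the features are indispensable. It also shows that simple low rank dynamics need not be realizable by any class of small circuits.

**Proposition 2.** *Assume DDH against polynomial size circuits, with security parameter $\lambda$. There are $(2,2^{-\lambda})$-low rank MDPs with two actions, horizon $O(\lambda)$ and simulators of size $\mathrm{poly}(\lambda)$ such that, for large $\lambda$:*

1. *$V^\star=1$, but every polynomial size policy has value at most $(2/3)^\lambda$.*
2. *No polynomial size feature map, of any dimension, satisfies (2) with $\varepsilon=1/5$.*

*Moreover, no efficient algorithm distinguishes $V^\star=1$ from $V^\star=0$ for simulators with these parameters.*

## 5 Main results

Our algorithm accesses the rows of a transition operator through one primitive.

**Definition 2.** Given distributions $P_1,\dots,P_M$, let $S=\sum_iP_i$. Their *Gram matrix* is

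$$
G_{ij}=\sum_{y:S(y)>0}\frac{P_i(y)P_j(y)}{S(y)}\in[0,1].
$$

We have *Gram access* to a family of distributions if we can compute these entries, for any list from the family, to inverse polynomial accuracy in polynomial time.

**Lemma 1.** *An SZK oracle provides deterministic Gram access to distributions given by sampling circuits.*

### 5.1 Algorithm description

We call the algorithm SAUTE, for "Spanning Anchors Using The Entropy." At each step it samples a pool of rows and selects $d$ of them, the *anchors*, that approximately span the rest. The features of a state-action pair are the coordinates of its row with respect to the anchors. The anchors then generate the pool for the next step.

> **Algorithm 1: FACTOR$(\tilde T,q,\eta)$**
>
> 1. Draw $x^1,\dots,x^m\sim q$. Form the pool of rows $\tilde T(\cdot\mid x^j,a)$ for all $j$ and $a$.
> 2. Estimate their Gram matrix. Select $d$ rows $\hat\mu_1,\dots,\hat\mu_d$ of locally near-maximal volume.
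> 3. Define $\hat\phi(x,a)\in[-2,2]^d$ by a least squares fit of $\tilde T(\cdot\mid x,a)$ on the anchors, using the Gram matrix of these $d+1$ distributions.

> **Algorithm 2: SAUTE**
>
> Set $\eta=\varepsilon/(H(2d+1)^2)$ and let $q_0$ be the point mass at $x_0$. For $h=0,\dots,H-1$:
>
> 1. Set $(\hat\phi_h,\hat\mu_h)\leftarrow\text{FACTOR}(T_h,q_h,\eta)$.
> 2. Set $q_{h+1}\leftarrow\frac1d\sum_i\hat\mu_{h,i}$.

Appendix B specifies $m$ and the numerical tolerances.

### 5.2 Theoretical results

**Theorem 1.** *There is a polynomial $p$ with the following property. Suppose we are given a simulator of a $(d,\zeta)$-low rank MDP with $\zeta\le1/p(d,H,K,1/\varepsilon,\log(1/\delta))$. With an SZK oracle, SAUTE runs in time $\mathrm{poly}(n,d,H,K,1/\varepsilon,\log(1/\delta))$ and satisfies (1) with probability $1-\delta$. Each $\hat\mu_{h,i}$ is a row of $T_h$, given by a sampler, and each $\hat\phi_h$ is a deterministic polynomial time oracle procedure.*

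*Given rewards, the same resources suffice to estimate $V^\star$ within $\varepsilon$ and to execute an $\varepsilon$-optimal policy.*

Suppose that approximating $V^\star$ for low rank simulators were NP-hard, even under randomized Turing reductions. Fact 3 would then give $\mathrm{NP}\subseteq\mathrm{coAM}$, and the polynomial hierarchy would collapse (Boppana et al., 1987).

For computing features, the oracle is necessary.

**Theorem 2.** *Suppose an efficient algorithm maps low rank simulators to circuits $\hat\phi_h$ that satisfy (2) with $\varepsilon=1/5$.*

1. *If the features have dimension $d$, then $\mathrm{SZK}=\mathrm{BPP}$. The case $d=2$, $K=3$, $H=1$ suffices.*
2. *If the features have arbitrary dimension, then $\mathrm{SZK}\subseteq\mathrm{P/poly}$.*

Conversely, if $\mathrm{SZK}=\mathrm{BPP}$, we can amplify the resulting algorithm and fix its coins so that it is correct on all promise queries of the relevant length. Theorem 1 then outputs ordinary circuits. Thus **representation learning from a simulator is efficiently solvable if and only if $\mathrm{SZK}=\mathrm{BPP}$.**

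**Learning in the environment.** Now suppose that the simulator is unknown and the agent can only run episodes from $x_0$.

A *universal predictor* receives a size bound $s$ and i.i.d. pairs $(u,y)$, with $y\in\{0,1\}$, generated by an unknown circuit of size at most $s$. In time $\mathrm{poly}(s,1/\varepsilon,1/\delta)$ and with probability $1-\delta$, it outputs a circuit $f$ with range $[0,1]$ such that

$$
\mathbb E\big|f(u)-\Pr[y=1\mid u]\big|\le\varepsilon.
$$

**Theorem 3.** *The following are equivalent.*

1. *A universal predictor exists.*
2. *An efficient algorithm, given only episodes from any rank $d$ MDP with an unknown simulator of size $n$, outputs circuits evaluating $\hat\phi_h$ and $\hat\mu_h$ that satisfy (1).*

*Either statement implies that an $\varepsilon$-optimal policy for any given reward can be found efficiently.*

Both reductions are black box. In contrast, efficient policy optimization for all succinct MDPs of polynomial coverability would imply $\mathrm{PSPACE}=\mathrm{BPP}$, by Proposition 1.

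**Challenges in the analysis.** There are three main difficulties.

First, an SZK oracle is not known to evaluate densities, or to estimate total variation distance to inverse polynomial accuracy. The natural $\ell_1$ linear program for the features is therefore unavailable. The Hessian of entropy supplies a Euclidean geometry that is polynomially comparable to $\ell_1$ on bounded combinations of rows.

Second, the calls must not nest. A good policy uses the oracle, so a sampler that runs this policy is not a legal query. Similarly, data collected by a learned policy might need a larger sampler at each step, which would make the cost in Theorem 3 explode with $H$. Low rank removes both obstacles. Anchors are sampled from hard-wired states, and the state distribution of any policy is a mixture of only $d$ rows.

Third, a small hard instance has trivial one-hot features once the dimension is unrestricted. For Theorem 2(2), we hide a few informative coordinates among many. Any short list of features then has to reveal something about which coordinates they are.

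## 6 Discussion

We have determined the complexity of the decomposition problem behind low rank MDPs, for both known and unknown simulators. The results separate low rank from coverability computationally, although the two conditions play similar statistical roles.

Several questions remain. We place planning between DDH and SZK, but we do not show that planning is SZK-hard. The instances in Theorem 2 are low rank up to negligible error, and the case $\zeta=0$ could be easier. Finally, our polynomials are large. We have not tried to turn SAUTE into a practical method.

## A Proofs for the structural results

### A.1 Proof of Proposition 1

Membership in PSPACE follows by evaluating the Bellman recursion depth first. For hardness, we observe that the interactive proof for PSPACE, in the form given by Shen (1992), is a coverable MDP.

Take a quantified 3-CNF formula with $\ell$ variables. We may assume that each variable occurs at most five times, by introducing innermost existential copies linked by chains of equalities. Arithmetization and linearization give polynomials $f_0,\dots,f_m$ over any finite field $\mathbb F$, with $m=O(\ell^2)$, such that:

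- Each $f_j$ has degree at most five in every variable.
- The polynomial $f_0$ is the constant truth value of the formula, and $f_m$ is efficiently computable.
- For each $j$ there is an index $i=i(j)$ with the following property. If $g(t)$ denotes $f_{j+1}(u)$ with $u_i$ replaced by $t$, then $f_j(u)$ is a specified one of the expressions

$$
g(0)g(1),\qquad 1-(1-g(0))(1-g(1)),\qquad (1-u_i)g(0)+u_ig(1).
$$

Let $|\mathbb F|$ be the least power of two that is at least $15m$. A state is a pair $(u,v)\in\mathbb F^\ell\times(\mathbb F\cup\{\bot\})$, initially $(0,1)$. An action is a univariate polynomial $\hat g$ of degree at most five, so $K=|\mathbb F|^6$.

At step $j$, the simulator checks that the specified expression, evaluated with $\hat g$, equals $v$. It then draws a uniform $t\in\mathbb F$ and sets $u_i\leftarrow t$. It sets $v\leftarrow\hat g(t)$ if the check passed, and $v\leftarrow\bot$ otherwise. The only reward is $\mathbf 1\{v=f_m(u)\}$ at step $m$.

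If the formula is true, playing $\hat g=g$ earns reward one. If $v\ne f_j(u)$, any $\hat g$ that passes the check differs from $g$, so the next claim is correct with probability at most $5/|\mathbb F|$. A false formula therefore has $V^\star\le1/3$.

Finally, the law of $u$ at each step does not depend on the policy. Hence $\sum_{u,v}\max_\pi\Pr_\pi[(u,v)]\le|\mathbb F|+1$. ∎

### A.2 Proof of Proposition 2

The construction turns a coordinate guessing reduction, in the style of Regev (2009), into a combination lock.

Let $g$ generate a group of $\lambda$-bit prime order $p$. For a matrix $X$ over $\mathbb Z_p$, write $[X]$ for the matrix with entries $g^{X_{ij}}$. Known linear maps can be applied to $X$ given only $[X]$. We use a standard consequence of DDH (Boneh et al., 2008): for uniform vectors $v,w$ of polynomial length, $[vw^\top]$ is computationally indistinguishable from $[U]$, where $U$ is a uniform matrix.

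**The MDP.** Put $m=4\lambda$. Levels are numbered $k=m,\dots,0$. A state at level $k$ is $[X]$ with $X\in\mathbb Z_p^{(m+1)\times(k+1)}$. It is *alive with secret* $s\in\{0,1\}^k$ if the row space of $X$ is

$$
W_s=\{(u,\langle u,s\rangle):u\in\mathbb Z_p^k\}.
$$

It is *dead* if the row space is $\mathbb Z_p^{k+1}$. Let $\mathsf A_k$ and $\mathsf D_k$ be the uniform distributions on alive and dead states. On action $a\in\{0,1\}$ at level $k\ge1$, the simulator does the following.

1. It maps every row $(u_1,u',b)$ to $(u',b-au_1)$.
2. For each remaining coordinate $i$ of $u'$, independently with probability $1/2$, it applies $(u_i,b)\mapsto(-u_i,b-u_i)$ to all rows.
3. It multiplies on the left by a uniform invertible matrix.

Step 1 maps $W_s$ onto $W_{(s_2,\dots,s_k)}$ if $a=s_1$, and onto the full space otherwise. It also maps the full space onto the full space. Step 2 flips each secret bit with probability $1/2$ and preserves the full space. Step 3 produces a uniform matrix with the given row space.

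So the next state has law $\mathsf A_{k-1}$ if the current state is alive and $a=s_1$, and law $\mathsf D_{k-1}$ otherwise. The rank is two. We implement step 3 by rejection sampling with the identity as a fallback, at an $\ell_1$ error of at most $2^{-\lambda}$.

The first transition samples $\mathsf A_m$ by applying steps 2 and 3 to a fixed alive state. At level zero the reward is one if $X=0$, which is an efficient test for being alive. Always playing $s_1$ gives $V^\star=1$.

**Indistinguishability.** Let $k\ge3\lambda+1$. We claim that $([X],s_1)$ under $\mathsf A_k$ is indistinguishable from $[U]$ together with an independent fair bit.

Up to statistical error $O(1/p)$, we have $X=(A\mid As)$ for uniform $A$ and $s$. By DDH we may replace $A$ with $vw^\top$, which gives $X=v\,(w^\top,\langle w,s\rangle)$. Conditionally on $s_1$, the leftover hash lemma shows that $(w,\langle w,s\rangle)$ is within $\frac12\sqrt{p/2^{k-1}}\le2^{-\lambda}$ of uniform. A second use of DDH replaces the resulting outer product with $U$. This proves the claim.

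**Consequences.** Given survival so far, the state at level $k$ is a fresh draw from $\mathsf A_k$, up to the sampling error. A polynomial size policy therefore survives each of the $\lambda$ levels $k\ge3\lambda+1$ with conditional probability at most $2/3$. This proves item 1.

For item 2, consider level $m$, the action $a=1$, and the indicator $V$ of the alive states. Then $TV(x,1)=s_1$. If (2) held with $\varepsilon=1/5$, thresholding $\langle\hat\phi(x,1),\theta\rangle$ at $1/2$ would predict $s_1$ with probability at least $3/5$. A linear threshold function of polynomially many bits has a polynomial size circuit (Muroga, 1971), so this contradicts the claim.

For the last statement, hard-wire a draw from $\mathsf A_m$ or $\mathsf D_m$ as the initial state. The optimal values are one and zero, respectively. The two simulators are indistinguishable, because $\mathsf D_m$ is within $O(1/p)$ of the law of $[U]$. ∎

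## B Analysis of SAUTE

### B.1 Proof of Lemma 1

For a positive vector $w$, put $P_w=\sum_iw_iP_i$ and $W=\sum_iw_i$. With entropy measured in nats, define

$$
F(w)=\sum_yP_w(y)\ln P_w(y)=W\ln W-W\,\mathrm{Ent}(P_w/W).
$$

The mixture $P_w/W$ has a small sampler, up to rounding its weights to $b$ bits. For outputs of at most $n$ bits, the rounding changes its entropy by $O(M2^{-b}(n+b))$. Fact 1 therefore lets us compute $F(w)$ to any inverse polynomial accuracy.

Differentiation gives $\partial_i\partial_jF(w)=\sum_yP_i(y)P_j(y)/P_w(y)$. The quotient

$$
\frac{F(\mathbf 1+\tau e_i+\tau e_j)-F(\mathbf 1+\tau e_i)-F(\mathbf 1+\tau e_j)+F(\mathbf 1)}{\tau^2}
$$

is an average of this derivative over points $w$ with $S\le P_w\le(1+2\tau)S$. Hence it lies in $[G_{ij}/(1+2\tau),G_{ij}]$. Computing each value of $F$ within $\tau^3$ gives $G_{ij}$ within $6\tau$. ∎

### B.2 Factoring one step

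For $u=\sum_{i=1}^Mc_iP_i$ we have $c^\top Gc=\sum_yu(y)^2/S(y)$. The Cauchy–Schwarz inequality and the pointwise bound $|u|\le\|c\|_\infty S$ give

$$
\|u\|_1^2/M\ \le\ c^\top Gc\ \le\ \|c\|_\infty\|u\|_1. \tag{3}
$$

Say that $P$ is *$\alpha$-spanned* by $P_1,\dots,P_d$ if $\|P-\sum_ic_iP_i\|_1\le\alpha$ for some $c\in[-2,2]^d$. The next lemma adapts the barycentric spanner algorithm of Awerbuch and Kleinberg (2008).

**Lemma 2.** *Let $M>d$, $\alpha\in(0,1)$ and $\rho=\alpha^2/(16M(d+1))$. Suppose $P_1,\dots,P_M$ lie within $\ell_1$ distance $\rho$ of a subspace of dimension at most $d$. With Gram access, we can find in polynomial time $d$ of them that $\alpha$-span all the others.*

*Proof.* Compute a symmetric estimate of $G$ with operator norm error at most $\rho$, and add $2\rho I$. The result $A$ satisfies $G+\rho I\preceq A\preceq G+3\rho I$. It is the matrix of inner products of linearly independent vectors $v_1,\dots,v_M$. For an index set $B$, write $\mathrm{vol}(B)=\det(A_{B,B})^{1/2}$.

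Start from any $B$ of size $d$, and exchange one index whenever this more than doubles the volume. Volumes lie in $[\rho^{d/2},2^d]$, so the process stops after $O(d\log(1/\rho))$ exchanges.

Fix $j\notin B$ and write $v_j=\sum_{i\in B}c_iv_i+w$, with $w$ orthogonal to every $v_i$, $i\in B$. Exchanging $i$ for $j$ multiplies the volume by at least $|c_i|$. Hence $|c_i|\le2$.

Let $B'=B\cup\{j\}$. Any $d+1$ elements of the subspace are linearly dependent. So there is a vector $b$, indexed by $B'$, with $\|b\|_\infty=|b_k|=1$ for some $k$ and $\|\sum_ib_iP_i\|_1\le(d+1)\rho$. By (3) and the bound on $A$, we have $\|\sum_ib_iv_i\|^2\le4(d+1)\rho$. Thus $v_k$ is within $2\sqrt{(d+1)\rho}$ of the span of the other vectors in $B'$.

The set $B'\setminus\{k\}$ is at most one exchange away from $B$, so its volume is at most $2\,\mathrm{vol}(B)$. Therefore

$$
\mathrm{vol}(B)\,\|w\|=\mathrm{vol}(B')\le2\,\mathrm{vol}(B)\cdot2\sqrt{(d+1)\rho}.
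$$

Finally, (3) and $G\preceq A$ give $\|P_j-\sum_ic_iP_i\|_1\le\sqrt M\,\|w\|\le\alpha$. ∎

For $\eta,\delta\in(0,1)$, set $\alpha=\eta^2/(4(d+1))$. Let $m$ be the least integer satisfying the first condition below, and define $\zeta_0$ by the second:

$$
m\ge d+\frac{d\ln(mK)+\ln(2/\delta)}{\eta},\qquad \zeta_0=\frac{\alpha^2}{16mK(d+1)}.
$$

Both $m$ and $1/\zeta_0$ are polynomial in $(d,K,1/\eta,\log(1/\delta))$.

**Lemma 3.** *Suppose we have samples from $q$ and Gram access to the rows of $\tilde T$. Suppose that, with probability $1-\delta/2$, all rows in the pool lie within $\zeta_0$ of a subspace of dimension at most $d$. Then with probability $1-\delta$, FACTOR returns $(\hat\phi,\hat\mu)$ such that*

$$
q\Big\{x:\max_a\big\|\langle\hat\phi(x,a),\hat\mu\rangle-\tilde T(\cdot\mid x,a)\big\|_1>\eta\Big\}\le\eta. \tag{4}
$$

*For every $(x,a)$, the norm in (4) is at most $2d+1$.*

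*Proof.* Say that $d$ rows *cover* $x$ if they $\alpha$-span $\tilde T(\cdot\mid x,a)$ for every $a$. By Lemma 2, the anchors cover all $m$ sampled states.

We use the sample compression argument of Littlestone and Warmuth (1986). Fix $d$ positions in the pool. At least $m-d$ sampled states are independent of the rows in these positions. If those rows leave $q$-mass more than $\eta$ uncovered, they cover all these states with probability at most $e^{-\eta(m-d)}$. There are at most $(mK)^d$ choices of positions. So, except with probability $\delta/2$, the anchors leave mass at most $\eta$ uncovered.

For a pair $(x,a)$, let $G$ be the Gram matrix of its row followed by the anchors. Define $\hat\phi(x,a)$ to minimize the convex function $c\mapsto(1,-c)^\top G(1,-c)$ over $[-2,2]^d$, within additive error $2\alpha$. This takes polynomial time, using a sufficiently accurate positive definite estimate of $G$.

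If $x$ is covered, the upper bound in (3) shows that the minimum is at most $2\alpha$. The lower bound in (3) then shows that the $\ell_1$ error of $\hat\phi(x,a)$ is at most $\sqrt{4\alpha(d+1)}=\eta$. The last assertion is the triangle inequality. ∎

### B.3 Proof of Theorem 1

Apply Lemmas 1 and 3 at each step, with failure probability $\delta/H$, and choose $p$ so that $\zeta\le\zeta_0$. Every sampled state is reachable, so the low rank promise applies to the pools. Every oracle query is built from copies of the simulator with hard-wired inputs.

Let $\mathcal B_h$ be the exceptional set in (4) at step $h$. Since $\eta<1$, we have $x_0\notin\mathcal B_0$. If $x\notin\mathcal B_h$, then for every action $a$,

$$
T_h(\mathcal B_{h+1}\mid x,a)\le\eta+2\sum_i\hat\mu_{h,i}(\mathcal B_{h+1})=\eta+2d\,q_{h+1}(\mathcal B_{h+1})\le(2d+1)\eta.
$$

Thus every policy satisfies $\Pr_\pi[x_h\in\mathcal B_h]\le h(2d+1)\eta$. The left side of (1) is at most $\eta+h(2d+1)^2\eta\le\varepsilon$. The planning statement follows from Lemma 4 below. ∎

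## C Planning

We use value iteration on a core set, as in Lattimore et al. (2020).

**Lemma 4.** *Suppose (1) holds with accuracy $\varepsilon'=\varepsilon/(4H^2)$, the features lie in $[-2,2]^d$, and each $\hat\mu_{h,i}$ is a distribution that we can sample. Then polynomially many samples and feature evaluations give, with probability $1-\delta$, an $\varepsilon$-optimal policy and an estimate of $V^\star$ within $\varepsilon$.*

*Proof.* Set $\hat V_H=0$. For $h=H-1,\dots,0$, use fresh samples to compute $\theta_{h,i}$ within $\varepsilon'/(2d)$ of $\hat\mu_{h,i}(\hat V_{h+1})$. Let $\hat Q_h$ be $r_h+\langle\hat\phi_h,\theta_h\rangle$ clipped to $[0,H-h]$. Let $\hat V_h=\max_a\hat Q_h$, and let $\hat\pi$ be greedy. Evaluating $\hat V_h$ requires $K$ feature evaluations and no recursion.

Put $e_h=\hat Q_h-r_h-T_h\hat V_{h+1}$. Since $r_h+T_h\hat V_{h+1}\in[0,H-h]$, clipping cannot increase $|e_h|$. Hence (1) gives $\mathbb E_\pi|e_h|\le H\varepsilon'+\varepsilon'\le2H\varepsilon'$ for every $\pi$. Telescoping yields

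$$
\hat V_0(x_0)-J(\pi)\ge\sum_h\mathbb E_\pi e_h,
$$

with equality for $\pi=\hat\pi$. Therefore $V^\star-\varepsilon/2\le\hat V_0(x_0)\le J(\hat\pi)+\varepsilon/2$, which proves both claims. ∎

## D Hardness of representation learning

We prove Theorem 2. Fix a problem in SZK and consider instances of length $\ell$. The simulators below have size $\mathrm{poly}(\ell)$ and $\zeta\le\mathrm{poly}(\ell)2^{-\ell}$, so they meet any inverse polynomial tolerance for large $\ell$. We run the assumed algorithm with $\delta=1/3$.

### D.1 Features of dimension $d$

Apply Fact 2 to the problem and to its complement. We obtain $(P_0,P_1)$, which are far on YES instances and close on NO instances, and $(Q_0,Q_1)$, for which the reverse holds. Give the initial state three actions, with rows

$$
R_0=P_0\otimes Q_0,\qquad R_1=P_1\otimes Q_1,\qquad R_2=P_1\otimes Q_0.
$$

The row $R_2$ is close to $R_1$ on YES instances and close to $R_0$ on NO instances. In both cases the MDP is $(2,2^{1-\ell})$-low rank.

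The three feature vectors lie in $\mathbb Q^2$, so we can compute $c$ with $\|c\|_1=1$ and $\sum_ac_a\hat\phi_0(x_0,a)=0$. By (2), $|\sum_ac_aR_a(V)|\le1/5$ for every $V$ with range $[0,1]$.

On a YES instance, take $V$ to be the optimal test between $P_0$ and $P_1$, and then its complement. This gives

$$
|c_0|\le1/5+o(1),\qquad|c_1+c_2|\le1/5+o(1).
$$

Since $\|c\|_1=1$, it follows that $|c_1|\ge3/10-o(1)>|c_0|$. On a NO instance, the test between $Q_0$ and $Q_1$ gives $|c_0|>|c_1|$ in the same way. Comparing $|c_0|$ with $|c_1|$ decides the instance. ∎

### D.2 Features of arbitrary dimension

**Lemma 5.** *Let $\mathcal E$ be a $D$-dimensional space of functions on a finite probability space. In any orthonormal family of $\{\pm1\}$-valued functions, at most $128D^4$ members lie within $L_1$ distance $1/2$ of $\mathcal E$.*

*Proof.* Choose an Auerbach basis $g_1,\dots,g_D$ of $\mathcal E$. This means that $\|g_j\|_1=1$ and that the coefficients of each $f\in\mathcal E$ are at most $\|f\|_1$ in absolute value. Let $\Omega'=\{\sum_j|g_j|\le8D\}$, which has probability at least $7/8$.

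If $\|f-\chi\|_1\le1/2$, then $\|f\|_1\le3/2$ and $\mathbb E[f\chi\mathbf 1_{\Omega'}]\ge3/8$. So $|\mathbb E[g_j\mathbf 1_{\Omega'}\chi]|\ge1/(4D)$ for some $j$. Since $\mathbb E[g_j^2\mathbf 1_{\Omega'}]\le8D$, Bessel's inequality allows at most $128D^3$ such functions $\chi$ for each $j$. ∎

Suppose the algorithm runs in time $(nd)^c$ when $H=2$ and $K=1$, where $c$ is an integer. This also bounds the dimension of its features. Set $k=8c+1$, and let $N=\mathrm{poly}(\ell)$ be a sufficiently large power of two.

**The MDP.** Take instances $w_1,\dots,w_N$, and let $(P_0^i,P_1^i)$ be their samplers from Fact 2. The first transition draws a $2k$-wise independent string $b\in\{0,1\}^N$. To do so, it evaluates a random polynomial of degree less than $2k$ over $\mathbb F_N$ at every point, and keeps the first bit of each value. This sample space has $N^{2k}$ points. The parities $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$ with $|S|=k$ are orthonormal on it.

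The second transition samples $\bigotimes_iP^i_{b_i}$. The simulator has size at most $N^2$. If at most $k$ instances are YES and the others are NO, the MDP is $(2^k,2N2^{-\ell})$-low rank.

**A short list.** Run the algorithm with $d=2^k$. Let $\mathcal L$ contain the $k$-sets $S$ for which $\chi_S$ is within $L_1$ distance $1/2$ of the span of the constant function and the coordinates of $\hat\phi_1$. Since $k$ is constant, linear programming computes $\mathcal L$ in polynomial time. By Lemma 5,

$$
|\mathcal L|=O(N^{8c})\le\tfrac16\tbinom Nk.
$$

Suppose the YES instances occupy exactly the $k$-set $S$. Let $V$ decode each bit $b_i$ with $i\in S$ by the optimal test, and output the XOR of the decoded bits. Then $|1-2T_1V-\chi_S|\le2k2^{-\ell}$ pointwise. By (2), $\chi_S$ is within $2/5+o(1)$ of the span. So $S\in\mathcal L$ with probability at least $2/3$.

**From lists to circuits.** The last step is a selection argument in the spirit of Ko (1983) and Drucker (2015). Fix any distributions $Y$ and $Z$ on YES and NO instances of length $\ell$. Choose a uniformly random ordered $k$-tuple of distinct positions, with underlying set $S$. Fill its first $j$ positions independently from $Y$, and all other positions among the $N$ independently from $Z$. Let $a_j=\Pr[S\in\mathcal L]$.

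We have $a_k\ge2/3$. When $j=0$, the set $S$ is independent of the input, so $a_0\le1/6$. Thus $a_j-a_{j-1}\ge1/(2k)$ for some $j$. Fixing all randomness except the instance in the $j$th position of the tuple gives a circuit $C$, of a fixed polynomial size, with $\mathbb E_YC-\mathbb E_ZC\ge1/(2k)$.

By the minimax theorem, there is one distribution over such circuits with $\mathbb EC(y)-\mathbb EC(z)\ge1/(2k)$ for every YES instance $y$ and NO instance $z$. By Hoeffding's inequality and a union bound, thresholding the average of some $O(k^2\ell)$ of these circuits decides all instances of length $\ell$. ∎

## E Learning in the environment

We prove Theorem 3.

### E.1 System identification gives prediction

Regard $(u,y)\sim P$ as the next state of an MDP with $H=K=d=1$. System identification returns a computable function $g$ with $\|g-P\|_1\le\varepsilon/2$. Replace $g$ by its positive part, which does not increase the error. Put $g(u)=g(u,0)+g(u,1)$ and $f(u)=g(u,1)/g(u)$, with $0/0=0$. The prediction error is

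$$
\sum_u|P(u)f(u)-P(u,1)|\le\sum_u|P(u)-g(u)|+\sum_u|g(u,1)-P(u,1)|\le\varepsilon.
$$

### E.2 Prediction gives system identification

Set $\gamma=\varepsilon/(6H(2d+1))$. Choose a polynomially bounded integer $N$ with $2d(d+2)\ln(1+N)/N\le\gamma^2$, and put $C=2dN$. Then choose an inverse polynomial $\kappa$ such that

$$
(C+4d)\kappa\le\gamma,\qquad 2HC\sqrt{K(2d+2)\kappa}\le\gamma. \tag{5}
$$

There will be polynomially many estimation steps, and we divide $\delta$ evenly among them. We construct mixtures of policies with state distributions $q_0,\dots,q_{H-1}$, starting from the point mass $q_0$ at $x_0$.

**The data have small samplers.** Under any mixture of policies, the law of $x_h$ for $h\ge1$ is a convex combination of rows of $T_{h-1}$. By Carathéodory's theorem, it is a convex combination of at most $d$ rows. Hard-wiring these rows and rounding their weights gives a sampler of size $\mathrm{poly}(n,d,b)$ with error $2^{-b}$, however complex the policies are. We do not need to find this sampler.

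The predictor uses polynomially many samples. So for a large enough polynomial $b$, the rounding has negligible effect on its success probability and accuracy. We treat uniform actions and other mixture weights in the same way.

**Step 1: factoring $T_h$.** Collect triples $(x,a,x')$ with $x\sim q_h$ and $a$ uniform. For each bit of $x'$, learn a predictor from $(x,a)$ and the earlier bits, to accuracy $\xi/(2n)$. Their product defines a kernel $\tilde T_h$. Coupling the bits in order gives $\mathbb E\|\tilde T_h(\cdot\mid x,a)-T_h(\cdot\mid x,a)\|_1\le\xi$.

The rows of $\tilde T_h$ can be both sampled and evaluated. This gives Gram access by Monte Carlo, since $G_{ij}=\mathbb E_{y\sim P_i}[P_j(y)/S(y)]$. After amplification, we can fix the coins so that the estimates are accurate for all inputs $(x,a)$.

Run FACTOR$(\tilde T_h,q_h,\eta)$ on fresh states. By Markov's inequality, all rows in the pool are within $\zeta_0$ of the true rows, except with probability $mK\xi/\zeta_0$. So Lemma 3 applies for small inverse polynomial $\xi$. Define

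$$
\mathrm{err}_h(x)=\max_a\big\|\langle\hat\phi_h(x,a),\hat\mu_h\rangle-T_h(\cdot\mid x,a)\big\|_1\le2d+1.
$$

Choosing first $\eta$ and then $\xi$, we obtain

$$
q_h(\mathrm{err}_h)\le(2d+2)\eta+K\xi\le\kappa. \tag{6}
$$

The sizes of $\tilde T_h$, $\hat\phi_h$ and $\hat\mu_h$ are bounded by one polynomial for all $h$.

**Step 2: optimizing a terminal reward.** We use policy search by dynamic programming (Bagnell et al., 2003), with a truncation argument like those of Mhammedi et al. (2023) and Golowich et al. (2024a). For a Markov policy $\pi$, define measures by $\sigma_0=q_0$ and

$$
\bar\sigma_{j+1}=\sum_{x,a}\sigma_j(x)\pi_j(a\mid x)T_j(\cdot\mid x,a),\qquad\sigma_{j+1}=\min\{\bar\sigma_{j+1},Cq_{j+1}\}.
$$

Each $\sigma_j$ is dominated both by $Cq_j$ and by the law of $x_j$ under $\pi$.

Given a reward $R(x_{h+1})\in[0,1]$, build a policy $\hat\pi$ backwards for $j=h,\dots,0$. Sample $x_j\sim q_j$, take a uniform action, follow the part of $\hat\pi$ already built, and observe $R(x_{h+1})$. Regress this outcome on $\hat\phi_j$ by least squares over $\theta\in[0,1]^d$. Let $\hat\pi_j$ be greedy for the fitted function.

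Let $V_j\in[0,1]$ be the true value function of $\hat\pi$, extended by zero to unreachable strings, with $V_{h+1}=R$. The regression target is $T_jV_{j+1}$. By (6), the vector $\theta=\hat\mu_j(V_{j+1})$ has mean squared error at most $(2d+1)\kappa$. With polynomially many episodes, the fitted function has mean squared error at most $(2d+2)\kappa$. Its largest error over actions thus has $q_j$-mean at most $\sqrt{K(2d+2)\kappa}$.

By greediness and (5), $\sigma_j(V_j)\ge\bar\sigma_{j+1}(V_{j+1})-\gamma/H$. Since values are nonnegative and $\bar\sigma_{j+1}\ge\sigma_{j+1}$, these inequalities chain to

$$
\mathbb E_{\hat\pi}R(x_{h+1})\ge\bar\sigma_{h+1}(R)-\gamma\qquad\text{for every }\pi. \tag{7}
$$

**Step 3: constructing $q_{h+1}$.** We use a coverage reward similar to those of Amortila et al. (2024). Let $\nu=\frac1d\sum_i\hat\mu_{h,i}$. In round $t=1,\dots,N$ we build a policy, whose law of $x_{h+1}$ we denote by $p_t$. Write $D_t=\sum_{i\le t}p_i$ and

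$$
R_t=\frac{\nu}{\nu+D_{t-1}},
$$

with $0/0=0$. This is the Bayes predictor for the following data. With probability $1/t$, draw from $\nu$ and attach the label one. Otherwise run a uniformly chosen earlier policy and attach the label zero to $x_{h+1}$.

These data have a small sampler, so we can learn $\hat R_t$ with $(\nu+D_{t-1})(|\hat R_t-R_t|)\le\kappa$. In particular, $D_{t-1}(\hat R_t)\le1+\kappa\le2$. The policy for round $t$ is the output of Step 2 with reward $\hat R_t$. After $N$ rounds, set $q_{h+1}=D_N/N$.

**Some round earns little reward.** Let $E(y)$ be the largest probability that any row of $T_h$ assigns to $y$. A basis of rows with maximal volume represents every row with coefficients in $[-1,1]$. Hence $\sum_yE(y)\le d$. Also $p_t\le E$. By Cauchy–Schwarz, with sums over the support of $E$,

$$
p_t(\hat R_t)^2\le(d+2)\sum_y\frac{p_t(y)^2}{E(y)+D_{t-1}(y)}.
$$

As in Xie et al. (2023), the inequality $z\le2\ln(1+z)$ on $[0,1]$ gives, pointwise,

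$$
\sum_{t=1}^N\frac{p_t^2}{E+D_{t-1}}\le E\sum_{t=1}^N\frac{p_t}{E+D_{t-1}}\le2E\ln(1+N).
$$

By the choice of $N$, some round $t$ has $p_t(\hat R_t)\le\gamma$. For this round, (7) gives $\bar\sigma_{h+1}(\hat R_t)\le2\gamma$ for every $\pi$.

**Truncation loses little mass.** Let $u=\min\{\bar\sigma_{h+1},2d\nu\}$. We have $\langle\hat\phi_h(x,a),\hat\mu_h\rangle\le2d\nu$ pointwise and $\sigma_h\le Cq_h$. So (6) shows that $\bar\sigma_{h+1}-u$ has mass at most $C\kappa$. Moreover,

$$
u(R_t)\le u(\hat R_t)+2d\kappa\le2\gamma+2d\kappa.
$$

On the set $U=\{\nu>D_{t-1}\}$ we have $R_t>1/2$, so $u(U)\le4\gamma+4d\kappa$. Outside $U$ we have $u\le2dD_N=Cq_{h+1}$. The mass lost in passing from $\bar\sigma_{h+1}$ to $\sigma_{h+1}$ is therefore at most $C\kappa+4\gamma+4d\kappa\le5\gamma$.

**Final steps.** Every $\sigma_h$ has mass at least $1-5H\gamma$. Hence, for every Markov policy $\pi$ and every $h$,

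$$
\mathbb E_\pi\,\mathrm{err}_h(x_h)\le C\kappa+5H\gamma(2d+1)\le\varepsilon.
$$

Markov policies attain the maximum of the left side over all policies, so (1) holds. The anchors can be sampled, and Lemma 4 gives the statement about rewards. ∎
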